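# A converse to the strong convergence theorem for split equality mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Chang and Duan solve split equality mixed equilibrium problems by an iteration that couples two blocks, each consisting of a mixed equilibrium problem and a nonexpansive mapping. They obtain strong convergence when both mappings are semi-compact. We determine how far this hypothesis can be weakened for one block when the other, semi-compact block and the coupling remain arbitrary. Call a block semi-compact if its bounded sequences of approximate solutions have convergent subsequences. This weaker property still suffices. Conversely, for every block that lacks it and every admissible choice of parameters, we construct a smooth convex function on $\mathbb R^2$ and a compact coupling such that the problem is consistent, but some sequence of iterates has no strongly convergent subsequence. The plane cannot be replaced by the line in this statement. Two coupling equations suffice if the solution set of the block is finite-dimensional. Without that assumption, the number of equations needed can be arbitrarily large or infinite.

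**MSC:** 47H09; 47J25; 90C25

**Keywords:** split equality mixed equilibrium problem; semi-compactness; strong convergence; counterexample; well-posedness

## 1 Introduction

All Hilbert spaces in this paper are real. A mapping $S:H\to H$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$, and $\operatorname{Fix}(S)$ denotes its fixed point set. It is semi-compact if every bounded sequence with $\|y_n-Sy_n\|\to0$ has a strongly convergent subsequence. This notion goes back to Petryshyn [1].

The split feasibility problem of Censor and Elfving [2] asks for a point of one convex set whose linear image lies in another. Moudafi [3] considered a symmetric version: given closed convex sets $C\subset H_1$, $Q\subset H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$,

$$\text{find }x\in C,\ y\in Q\text{ with }Ax=By. \tag{1.1}$$

For a bifunction $G:Q\times Q\to\mathbb R$ and a convex function $\psi$, let $MEP(G,\psi)$ be the set of $y\in Q\cap\operatorname{dom}\psi$ such that

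$$G(y,v)+\psi(v)-\psi(y)\ge0,\quad\forall v\in Q. \tag{1.2}$$

Ma, Wang, Chang and Duan [4] replaced the two sets in (1.1) by

$$\Omega_1=\operatorname{Fix}(T)\cap MEP(F,\phi),\qquad \Omega_2=\operatorname{Fix}(S)\cap MEP(G,\psi),$$

where $T$ and $S$ are nonexpansive. Put $\Gamma=\{(x,y)\in\Omega_1\times\Omega_2:Ax=By\}$. Extending a method of Moudafi and Al-Shemas [5], they start from $(x_1,y_1)\in C\times Q$ and iterate

$$\begin{cases}
u_n=J^F_{r_n}x_n,\qquad v_n=J^G_{r_n}y_n,\qquad e_n=Au_n-Bv_n,\\
x_{n+1}=\alpha_nu_n+(1-\alpha_n)T(u_n-\rho_nA^*e_n),\\
y_{n+1}=\alpha_nv_n+(1-\alpha_n)S(v_n+\rho_nB^*e_n).
\end{cases}\tag{1.3}$$

Here $J^F_r$ and $J^G_r$ are the resolvents recalled in Section 2. We call the parameters *admissible* if

$$0<\inf\alpha_n\le\sup\alpha_n<1,\qquad \inf r_n>0,\quad r_{n+1}-r_n\to0,\qquad 0<\inf\rho_n\le\sup\rho_n<\infty.$$

We call the coupling $(A,B)$ *admissible* if $\Gamma\ne\emptyset$ and $\sup\rho_n(\|A\|^2+\|B\|^2)<2$.

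**Theorem 1.1** ([4, Theorem 3.1]) *For admissible parameters and couplings, the iterates (1.3) converge weakly to a point of $\Gamma$. They converge strongly if both $T$ and $S$ are semi-compact.*

Some hypothesis is needed for strong convergence. Genel and Lindenstrauss [6] showed this for averaged iterations, Baillon [7] for gradient flows, Güler [8] for the proximal point method, and Hundal [9] for alternating projections. Further examples appear in [10], and simpler families were recently given by Bauschke and Tung [11, 12]. In these examples the operator is built for the purpose and is nonlinear in infinitely many variables. They do not decide whether semi-compactness can be dropped for a *given* mapping. Indeed, many mappings that are not semi-compact have strongly convergent averaged iterations, for instance all linear or odd ones [13].

In this paper we answer that question for (1.3). We call each of the two sets of data $(H_1,C,F,\phi,T)$ and $(H_2,Q,G,\psi,S)$ a *block*, and extend semi-compactness from mappings to blocks. For any admissible parameters we prove the following.

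1. A block gives strong convergence with every semi-compact block, admissible coupling and starting point if and only if it is itself semi-compact. If it is not, coupling it to the minimization of a suitable $C^\infty$ convex function of two real variables destroys strong convergence. If its solution set is also finite-dimensional, $B$ can be taken of rank two (Theorem 3.1).
2. Neither occurrence of "two" can be lowered. If the second block is just a self-adjoint linear mapping, the first is semi-compact, and $A$ or $B$ has rank at most one, then convergence is strong (Theorem 3.3).
3. For infinite-dimensional solution sets, the least rank of $B$ that destroys strong convergence can be finite and arbitrarily large. It can be infinite even when the solution set is compact (Theorem 3.5).

The sufficiency in the first statement is a routine extension of Theorem 1.1. The necessity is the main result. Its proof borrows Baillon's idea [7] of turning from one basis vector to the next by means of planar convex functions with rapidly decreasing weights. Baillon uses a new coordinate plane for each turn. Here all the turns are driven from a single plane, and they take place inside a prescribed nonlinear iteration. We absorb the resulting unwanted forces into the dissipation of that iteration, in the spirit of the multiscale estimates of Attouch and Czarnecki [14].

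## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto $D$.

A *block* $\mathcal B=(H,Q,G,\psi,S)$ consists of a nonempty closed convex set $Q\subset H$, a proper lower semicontinuous convex function $\psi$ on $Q$, a nonexpansive mapping $S:H\to H$, and a bifunction $G$ with the usual properties:

- (A1) $G(y,y)=0$;
- (A2) $G(y,v)+G(v,y)\le0$;
- (A3) $G(\cdot,v)$ is upper semicontinuous along segments;
- (A4) $G(y,\cdot)$ is convex and lower semicontinuous.

We also require that for all $r>0$ and $y\in H$, some $v\in Q\cap\operatorname{dom}\psi$ satisfies

$$G(v,w)+\psi(w)-\psi(v)+\frac1r\langle w-v,v-y\rangle\ge0,\quad\forall w\in Q.$$

In [4] this is supplied by Lemma 2.1, quoted from [15]. By that lemma, $v=J^G_ry$ is unique, $J^G_r$ is firmly nonexpansive, and $\operatorname{Fix}(J^G_r)=MEP(G,\psi)$. We extend $\psi$ by $+\infty$ outside $Q$, so that $J^G_r=\operatorname{prox}_{r\psi}$ when $G=0$.

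If $v=J^G_ry$, the definition gives $v=J^G_s\big(v+\frac sr(y-v)\big)$ for all $s>0$. Hence

$$\|J^G_1J^G_ry-J^G_ry\|\le\frac1r\|y-J^G_ry\|,\qquad \|J^G_ry-y\|\le(2+r)\|J^G_1y-y\|. \tag{2.1}$$

**Definition 2.1** The *solution set* and the *residual* of a block are

$$\Omega=\operatorname{Fix}(S)\cap MEP(G,\psi),\qquad R(y)=\|y-J^G_1y\|+\|y-Sy\|.$$

The block is *semi-compact* if every bounded sequence with $R(y_n)\to0$ has a strongly convergent subsequence.

A block is semi-compact whenever $S$ or $J_1^G$ is, and in particular whenever $\dim H<\infty$. The function $R$ is Lipschitz. The demiclosedness principle for nonexpansive mappings [16] gives

$$y_n\rightharpoonup y,\quad R(y_n)\to0\quad\Longrightarrow\quad y\in\Omega. \tag{2.2}$$

The next fact is well known.

**Lemma 2.2** *If $S$ is nonexpansive and $\|Sy-y\|\le\sigma$ on a set of diameter at most $a$, then $\|Sz-z\|^2\le2a\sigma+\sigma^2$ on its convex hull.*

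*Proof* For a convex combination $z=\sum\lambda_jy_j$ we have
$$\|Sz-z\|^2=\sum\lambda_j\big(\|Sz-y_j\|^2-\|z-y_j\|^2\big),$$
and $\|Sz-y_j\|\le\|z-y_j\|+\sigma$. □

Let $R_1,R_2$ be the residuals of the two blocks in (1.3). In $H_1\times H_2$ put

$$L(x,y)=Ax-By,\quad \mathcal T(x,y)=(Tx,Sy),\quad Z_n=(x_n,y_n),\quad U_n=(u_n,v_n),\quad W_n=U_n-\rho_nL^*e_n.$$

Thus $e_n=LU_n$ and $Z_{n+1}=\alpha_nU_n+(1-\alpha_n)\mathcal TW_n$. The second component of $W_n$ is $w_n=v_n+\rho_nB^*e_n$. Set

$$D_n=\|Z_n-U_n\|^2+\|e_n\|^2+\|U_n-\mathcal TW_n\|^2.$$

We need the standard Fejér estimate for comparison points that are only approximate solutions.

**Lemma 2.3** *Let the parameters and the coupling be admissible. Suppose that $Z_1$ and $X=(p,z)$ lie in a closed ball of radius $a$ centred at a point of $\Gamma$. Then all $Z_n,U_n,W_n,\mathcal TW_n$ lie in that ball, and*

$$\|v_n-z\|^2\le\|y_n-z\|^2-\|y_n-v_n\|^2+M\|J^G_{r_n}z-z\|, \tag{2.3}$$

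$$\|Z_{n+1}-X\|^2\le\|U_n-X\|^2-c\big(\|e_n\|^2+\|U_n-\mathcal TW_n\|^2\big)+M\big(\|LX\|+\|\mathcal TX-X\|\big), \tag{2.4}$$

$$R_1(u_n)+R_2(v_n)+\|Z_{n+1}-U_n\|+\|W_n-U_n\|\le M\sqrt{D_n}. \tag{2.5}$$

*The analogue of (2.3) holds in the first block. The constants $c\in(0,1]$ and $M$ depend only on $a$, the parameters, and a positive lower bound for $2-\sup\rho_n(\|A\|^2+\|B\|^2)$.*

*Proof* With $b=J^G_{r_n}z-z$, firm nonexpansiveness gives
$$\|v_n-z-b\|^2+\|y_n-v_n+b\|^2\le\|y_n-z\|^2,$$
and similarly in the first block. Moreover,

$$\begin{aligned}
\|W_n-X\|^2&\le\|U_n-X\|^2-\rho_n(2-\rho_n\|L\|^2)\|e_n\|^2+2\rho_n\|e_n\|\|LX\|,\\
\|\mathcal TW_n-X\|^2&\le\|W_n-X\|^2+2\|\mathcal TW_n-X\|\|\mathcal TX-X\|,
\end{aligned}$$

where $\|L\|^2\le\|A\|^2+\|B\|^2$, and

$$\|Z_{n+1}-X\|^2=\alpha_n\|U_n-X\|^2+(1-\alpha_n)\|\mathcal TW_n-X\|^2-\alpha_n(1-\alpha_n)\|U_n-\mathcal TW_n\|^2. \tag{2.6}$$

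When $X$ is the centre of the ball, all error terms vanish, so the iterates stay in the ball. For general $X$, the same inequalities then give (2.3) and (2.4). Finally, (2.5) follows from (1.3), (2.1) and $\|U_n-\mathcal TU_n\|\le\|U_n-\mathcal TW_n\|+\|W_n-U_n\|$. □

**Lemma 2.4** *Let the parameters and the coupling be admissible. Then $Z_n\rightharpoonup X^*=(x^*,y^*)\in\Gamma$, the distance $\|Z_n-X^*\|$ is nonincreasing, $R_1(x_n)+R_2(y_n)\to0$, and*

$$\sum_nD_n<\infty,\qquad\sum_n\langle w_n-Sw_n,w_n-y^*\rangle<\infty. \tag{2.7}$$

*If a block is semi-compact, the corresponding component of $Z_n$ converges strongly.*

*Proof* Lemma 2.3 gives $\|Z_{n+1}-X\|^2\le\|Z_n-X\|^2-cD_n$ for $X\in\Gamma$. So $\sum D_n<\infty$, and by (2.5) the residuals and $LZ_n$ tend to zero. By (2.2), all weak cluster points lie in $\Gamma$, and Opial's lemma [16] gives weak convergence. In a semi-compact block the iterates are relatively compact, so they converge strongly.

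By (2.6), the numbers $\|W_n-X^*\|^2-\|\mathcal TW_n-X^*\|^2$ are summable. They dominate
$$\|w_n-y^*\|^2-\|Sw_n-y^*\|^2=2\langle w_n-Sw_n,w_n-y^*\rangle-\|w_n-Sw_n\|^2\ge0.$$
Since $\|w_n-Sw_n\|^2=O(D_n)$, (2.7) follows. □

The last lemma is used only for Theorem 3.3.

**Lemma 2.5** *Let $\Theta$ be a bounded positive semidefinite self-adjoint operator on $H$, and let $b\in H$. Suppose that $z_n\rightharpoonup0$ and*

$$z_{n+1}-z_n=\Theta^{1/2}h_n+\mu_nb,\qquad\sum_n\big(\|h_n\|^2+\langle\Theta z_n,z_n\rangle\big)<\infty,$$

*where the $\mu_n$ are arbitrary real numbers. Then $\liminf\|z_n\|=0$.*

*Proof* Put $s_n=\sum_{j<n}\mu_j$, so that

$$z_n=z_1+\Theta^{1/2}\sum_{j<n}h_j+s_nb. \tag{2.8}$$

The projections of $z_n$ onto $\ker\Theta$ lie on a line and are weakly null, so they tend to zero.

Let $E_k$ be the spectral projection of $\Theta$ for $(0,2^{-k}]$, and put $E_k'=E_k-E_{k+1}$. Choose $n_k\in[2^k,2^{k+1})$ minimizing $\langle\Theta z_n,z_n\rangle$. Then $\sum_k2^k\langle\Theta z_{n_k},z_{n_k}\rangle<\infty$. Consequently $\sum_k\|E_k'z_{n_k}\|^2<\infty$, and the spectral component of $z_{n_k}$ in $(2^{-k},\infty)$ tends to zero. It remains to show that $\liminf\|E_kz_{n_k}\|=0$.

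For $\Pi=E_k$ or $\Pi=E_k'$, the Cauchy–Schwarz inequality gives

$$\Big\|\Pi\Theta^{1/2}\sum_{j<n_k}h_j\Big\|^2\le2\sum_{j\ge1}\|\Pi h_j\|^2. \tag{2.9}$$

Let $\beta_k=\|E_kb\|^2$, which decreases to zero. Apply $E'_k$ to (2.8) at $n=n_k$ and sum the squares. Since the $E_k'$ are mutually orthogonal, (2.9) gives
$$\sum_ks_{n_k}^2(\beta_k-\beta_{k+1})<\infty.$$
Either $\beta_k$ is eventually zero, or $\sum_k(1-\beta_{k+1}/\beta_k)=\infty$. In both cases $\liminf s_{n_k}^2\beta_k=0$.

Now apply $E_k$ to (2.8) at $n=n_k$. The first two terms on the right tend to zero, by (2.9) and dominated convergence. The third has squared norm $s_{n_k}^2\beta_k$. □

## 3 Main results

By a *planar block* we mean $(\mathbb R^2,\mathbb R^2,0,\phi,I)$, where $\phi$ is a nonnegative $C^\infty$ convex function with $\phi(0)=0$ whose derivatives of each positive order are bounded. Its mapping $T=I$ is semi-compact.

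**Theorem 3.1** *Fix admissible parameters. For a block $\mathcal B_2=(H_2,Q,G,\psi,S)$ the following are equivalent.*

1. *$\mathcal B_2$ is semi-compact.*
2. *The iteration (1.3) converges strongly for every semi-compact first block, every admissible coupling and every starting point.*
3. *The iteration (1.3) converges strongly for every planar first block, every admissible coupling with $B$ compact, and every starting point.*

*If $\Omega_2$ lies in a finite-dimensional subspace, the equivalence remains true when (3) is restricted to $H_3=\mathbb R^2$.*

The proof rests on the following construction.

**Proposition 3.2** *Fix admissible parameters and a block $\mathcal B_2$. Let $q\in\Omega_2$ and $\delta>0$, let $(\tilde f_l)$ be an orthonormal sequence in $H_2$, and let $B_0:H_2\to H_0$ be a linear operator into a Hilbert space with $\|B_0\|\le1$. Suppose that*

$$R_2(q+2\delta\tilde f_l)\to0,\qquad B_0q=0,\qquad B_0\tilde f_l\to0,\qquad \tilde f_l\perp\Omega_2\cap\ker B_0\ \text{ for all }l. \tag{3.1}$$

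*Then there are a planar first block, a rank-two operator $B_1:H_2\to\mathbb R^2$ and $\kappa>0$ such that the coupling*

$$H_3=\mathbb R^2\times H_0,\qquad Ax=\kappa(x,0),\qquad By=\kappa(B_1y,B_0y) \tag{3.2}$$

*is admissible and, for some starting point, $(y_n)$ has no strongly convergent subsequence.*

*Proof* Put $\kappa=(3\sup\rho_n)^{-1/2}$ and let $0<\varepsilon\le\min\{1,\delta\}/2$. In this proof $c$ and $M$ denote positive constants that depend only on $\delta$ and the parameters. In particular, they do not depend on $\varepsilon$ or on any choice made below. The value of $M$ may change from line to line.

In Step 2 we shall select a subsequence $(f_k)$ of $(\tilde f_l)$. By (3.1), every $f_k$ is orthogonal to $q$.

*Step 1. A polygon and its image in the plane.* For $k\ge1$ set

$$\varepsilon_k=2^{-k}\varepsilon,\qquad g_k=\varepsilon_1\cdots\varepsilon_k,\qquad b_k=g_k(1,2^{-k})\in\mathbb R^2,\qquad N_k=\lceil1/\varepsilon_k\rceil,$$

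and define $B_1y=\sum_k\langle y,f_k\rangle b_k$. Since $\|b_k\|\le2\varepsilon_k$, we have $\|B_1\|\le1$. Also $B_1q=0$.

Divide the $k$th quarter circle
$$\delta(\cos\theta\,f_k+\sin\theta\,f_{k+1}),\qquad0\le\theta\le\pi/2,$$
into $N_k$ equal arcs. List the division points of all these circles in order, without repetition, as $\xi_1=\delta f_1,\xi_2,\dots$, and put $d_i=\xi_{i+1}-\xi_i$. We say that $i$ belongs to *stage $k$* if $[\xi_i,\xi_{i+1}]$ is a chord of the $k$th quarter circle. In that case put $\eta_i=\varepsilon_k/N_k$. Then $\sum_i\eta_i=\varepsilon$ and $\|d_i\|\le2\delta/N_k$. Hence

$$\|d_i\|^2+\|B_1d_i\|\le M\eta_i,\qquad|\langle d_i,\xi\rangle|\le\tfrac12\|d_i\|^2\le M\eta_i\quad\text{for }\xi\in[\xi_i,\xi_{i+1}]. \tag{3.3}$$

For $i$ in stage $k$, define $m_i\in\mathbb R^2$ by

$$\langle m_i,b_k\rangle=\langle d_i,f_k\rangle\le0,\qquad\langle m_i,b_{k+1}\rangle=\langle d_i,f_{k+1}\rangle\ge0.$$

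The vectors $m_i$ do not depend on the choice of $(f_k)$. The affine function $\ell(t)=\langle m_i,(1,t)\rangle$ satisfies $\ell(2^{-k})\le0\le\ell(2^{-k-1})$. So for $0\le t\le2^{-k-1}$,
$$0\le\ell(t)\le\ell(0)=2\ell(2^{-k-1})-\ell(2^{-k})\le3\|d_i\|/g_{k+1}.$$
Thus $0\le\langle m_i,b_j\rangle\le3\|d_i\|\varepsilon_j$ for $j\ge k+2$. This has two consequences. First,

$$B_1^*m_i=a_i+d_i+t_i,\qquad a_i=\sum_{j<k}\langle m_i,b_j\rangle f_j,\qquad\|t_i\|\le M\eta_i,\qquad t_i\perp q. \tag{3.4}$$

Second,

$$\langle m_i,B_1\xi_l\rangle\ge0\quad\text{for all }l>i. \tag{3.5}$$

Indeed, if $\xi_l$ lies on the $k$th quarter circle, the left side equals $\langle\xi_{i+1},\xi_l\rangle-\langle\xi_i,\xi_l\rangle\ge0$. Otherwise $\xi_l$ is a nonnegative combination of vectors $f_j$ with $j\ge k+1$.

The vector $a_i$ may be very large. However, there is a number $\Lambda_i\ge0$ such that

$$\langle a_i,v\rangle\le\eta_i+\Lambda_i\big(R_2(v)+\|B_0v\|\big)^2\quad\text{whenever }\|v-q\|\le2\delta. \tag{3.6}$$

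If there were none, we would obtain a bounded sequence with $R_2(v^l)+\|B_0v^l\|\to0$ and $\langle a_i,v^l\rangle>\eta_i$. By (2.2), a weak cluster point $v$ would lie in $\Omega_2\cap\ker B_0$ and satisfy $\langle a_i,v\rangle\ge\eta_i$, contrary to (3.1). Among the selected vectors, only $f_1,\dots,f_{k-1}$ enter the choice of $\Lambda_i$.

Finally, fix a $C^\infty$ convex function $\chi$ with $(t-1)_+\le\chi(t)\le t_+$, obtained by mollifying $(t-\frac12)_+$. Put
$$\phi_i(u)=\eta_i\,\chi\big(-\langle m_i,u\rangle/\eta_i\big).$$
The derivatives of $\phi_i$ of each positive order are bounded, and

$$\big(-\langle m_i,u\rangle-\eta_i\big)_+\le\phi_i(u)\le\big(-\langle m_i,u\rangle\big)_+. \tag{3.7}$$

*Step 2. Choice of the time scales and of the subsequence.* We partition the positive integers into consecutive finite intervals $I_1,I_2,\dots$. For $n\in I_i$ put

$$\tau_i=\sum_{l\in I_i}r_l,\qquad\lambda_n=\frac{r_n}{\tau_i},\qquad z_n=q+\xi_i+\Big(\sum_{l\in I_i,\ l<n}\lambda_l\Big)d_i.$$

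Thus $\sum_{n\in I_i}\lambda_n=1$ and $z_{n+1}-z_n=\lambda_nd_i$. We arrange the following three conditions.

- (a) For $n\in I_i$, we have $\lambda_n\big(\Lambda_i+(1+\|m_i\|)^2/\eta_i\big)\le\varepsilon$.
- (b) For $l<i$, we have $\|m_i\|/\tau_i\le2^{-i}\eta_l/\tau_l$. The derivatives of $\phi_i/\tau_i$ of orders $1,\dots,i$ are bounded by $2^{-i}$.
- (c) For all $n$, we have $\|J^G_{r_n}z_n-z_n\|+\|Sz_n-z_n\|+\|B_0z_n\|\le2^{-n}\varepsilon$.

As $I_i$ is lengthened with its left endpoint fixed, $\tau_i\to\infty$ and $\max_{n\in I_i}\lambda_n\to0$. To see the latter, let $\omega=\sup|r_{n+1}-r_n|$. If $I_i$ has at least $p$ elements, then $\tau_i\ge p(r_n-p\omega)$ for every $n\in I_i$. So $\lambda_n\le1/p+p\omega/\tau_i$, and $p$ is arbitrary.

Suppose that $f_1,\dots,f_{k-1}$ and the intervals of all stages before $k$ have been chosen. The numbers $\Lambda_i$ of stage $k$ are then known. Choose the intervals of stage $k$ one after another, each so long that (a) and (b) hold.

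These intervals contain finitely many indices $n$. By (3.1), (2.1) and Lemma 2.2, there is $l_k$ such that, for all these $n$, the inequality in (c) holds with $z_n$ replaced by any point of
$$\operatorname{conv}\big(\{q\}\cup\{q+2\delta\tilde f_l:l\ge l_k\}\big).$$
Choose $f_k$ among the $\tilde f_l$ with $l\ge l_k$, later in the sequence than $f_{k-1}$. The next vector $f_{k+1}$ will also come from this tail. In stage $k$ we have $z_n=q+sf_k+s'f_{k+1}$ with $0\le s,s'\le\delta$. Hence $z_n$ lies in the convex hull above, and (c) holds. This completes the induction.

*Step 3. The iterates follow the polygon.* Put
$$\phi=\sum_i\phi_i/\tau_i.$$
By (b) and (3.7), $\phi$ defines a planar block. For the coupling (3.2) we have $(0,q)\in\Gamma$ and $\rho_n(\|A\|^2+\|B\|^2)\le1$. So the coupling is admissible.

Let $X_n=(B_1z_n,z_n)$, and start (1.3) at
$$Z_1=(B_1z_1,J^G_{r_1}z_1)\in\mathbb R^2\times Q.$$
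By (c), $\|Z_1-X_1\|\le\varepsilon$. Since $\|X_n-(0,q)\|\le\sqrt2\,\delta$, Lemma 2.3 applies in the ball of radius $2\delta$ about $(0,q)$.

Fix $n\in I_i$. As $u_n=\operatorname{prox}_{r_n\phi}x_n$, every $p\in\mathbb R^2$ satisfies
$$\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2+2r_n\big(\phi(p)-\phi(u_n)\big).$$
We have $\|LX_n\|=\kappa\|B_0z_n\|$ and $\|\mathcal TX_n-X_n\|=\|Sz_n-z_n\|$. Therefore (2.3), (2.4) and (c) give

$$\|Z_{n+1}-X_n\|^2\le\|Z_n-X_n\|^2-cD_n+2r_n\big(\phi(B_1z_n)-\phi(u_n)\big)+M2^{-n}\varepsilon. \tag{3.8}$$

We estimate the series for $\phi(B_1z_n)$ using (3.7). The terms with index $l<i$ vanish by (3.5). The term with index $i$ is at most $|\langle d_i,z_n-q\rangle|/\tau_i\le M\eta_i/\tau_i$, by (3.3). By (b), the remaining terms sum to at most $\sum_{l>i}\delta\|m_l\|/\tau_l\le\delta\eta_i/\tau_i$. On the other hand, $\phi(u_n)\ge(-\langle m_i,u_n\rangle-\eta_i)/\tau_i$. Hence

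$$2r_n\big(\phi(B_1z_n)-\phi(u_n)\big)\le2\lambda_n\langle m_i,u_n\rangle+M\lambda_n\eta_i. \tag{3.9}$$

Next, $X_{n+1}-X_n=\lambda_n(B_1d_i,d_i)$. Expanding the square and using (3.3), $d_i\perp q$ and $\lambda_n\le1$, we get

$$\|Z_{n+1}-X_{n+1}\|^2\le\|Z_{n+1}-X_n\|^2-2\lambda_n\langle d_i,y_{n+1}\rangle+M\lambda_n\eta_i. \tag{3.10}$$

The inner products in (3.9) and (3.10) almost cancel. By (3.4),

$$\langle m_i,u_n\rangle-\langle d_i,y_{n+1}\rangle=\langle m_i,u_n-B_1v_n\rangle+\langle d_i,v_n-y_{n+1}\rangle+\langle a_i,v_n\rangle+\langle t_i,v_n-q\rangle.$$

Since $e_n=\kappa(u_n-B_1v_n,-B_0v_n)$, the definition of $D_n$ and (2.5) show that each of
$$\|u_n-B_1v_n\|,\qquad\|B_0v_n\|,\qquad\|v_n-y_{n+1}\|,\qquad R_2(v_n)$$
is at most $M\sqrt{D_n}$. Using (3.4) and (3.6), we obtain

$$\begin{aligned}
\langle m_i,u_n\rangle-\langle d_i,y_{n+1}\rangle&\le M(1+\|m_i\|)\sqrt{D_n}+M\Lambda_iD_n+M\eta_i\\
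&\le M\eta_i+M\Big(\Lambda_i+\frac{(1+\|m_i\|)^2}{\eta_i}\Big)D_n.
\end{aligned}$$

Combining this with (3.8)–(3.10) and (a) gives

$$\|Z_{n+1}-X_{n+1}\|^2\le\|Z_n-X_n\|^2-(c-M\varepsilon)D_n+M\lambda_n\eta_i+M2^{-n}\varepsilon.$$

Take $\varepsilon$ so small that $M\varepsilon\le c$. Since $\sum_i\sum_{n\in I_i}\lambda_n\eta_i=\varepsilon$, summation yields $\|Z_n-X_n\|^2\le M\varepsilon$ for all $n$. Thus, if $\varepsilon$ was chosen small enough,

$$\|y_n-z_n\|\le\delta/4\quad\text{for all }n.$$

*Step 4. Conclusion.* By construction, $z_n\rightharpoonup q$ and $\|z_n-q\|\ge\delta/\sqrt2$. A strong cluster point $y$ of $(y_n)$ would satisfy $\|y-q\|\le\delta/4$, by weak lower semicontinuity of the norm. It would also satisfy $\|y-q\|\ge\delta/\sqrt2-\delta/4>\delta/4$. So no such point exists. □

*Proof of Theorem 3.1* Lemma 2.4 gives (1)⇒(2), and (2)⇒(3) is clear.

Suppose that (1) fails. Then there is a bounded sequence $(p_l)$ with $R_2(p_l)\to0$ and no strongly convergent subsequence. After passing to a subsequence, $p_l\rightharpoonup q$ and $\|p_l-q\|\to2\delta>0$. By (2.2), $q\in\Omega_2$. Let $V$ be a finite-dimensional subspace containing $q$, and containing all of $\Omega_2$ if that is possible.

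Given $\tilde f_1,\dots,\tilde f_{k-1}$, let $V_k$ be the span of these vectors and $V$. Since $P_{V_k}(p_l-q)\to0$, we can take $\tilde f_k$ to be the normalization of $(I-P_{V_k})(p_l-q)$, with $l$ so large that
$$\|q+2\delta\tilde f_k-p_l\|+R_2(p_l)\le1/k.$$
The resulting sequence is orthonormal and orthogonal to $V$, and $R_2(q+2\delta\tilde f_k)\to0$.

If $\Omega_2\subset V$, then (3.1) holds with $H_0=\{0\}$. In general it holds with $H_0=\ell^2$ and the compact operator $B_0y=(2^{-k}\langle y,\tilde f_k\rangle)_{k\ge1}$. Proposition 3.2 shows that (3) fails, with $H_3=\mathbb R^2$ in the first case. □

The function $\phi$, the coupling and the starting point depend on the block and the parameters. Theorem 3.1 does not say that semi-compactness is necessary for strong convergence in each individual problem.

For the rest of this section we identify a nonexpansive mapping $S$ with the block $(H_2,H_2,0,0,S)$. Then $v_n=y_n$ and

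$$y_{n+1}-y_n=(1-\alpha_n)\big(\rho_nB^*e_n-(w_n-Sw_n)\big). \tag{3.11}$$

**Theorem 3.3** *Let the first block be semi-compact, and let the second be a self-adjoint linear nonexpansive mapping $S$. If the parameters and the coupling are admissible and $\operatorname{rank}(B^*A)\le1$, then (1.3) converges strongly.*

*Proof* By Lemma 2.4, $x_n\to x^*$, and hence $\|y_n-y^*\|$ has a limit. It suffices to show that its lower limit is zero.

Let $Y$ be the closure of the range of $B$. Since $B^*=B^*P_Y$ and $B^*$ is injective on $Y$, the range of $P_YA$ has dimension at most one. Let $\Pi$ be the projection onto this range, and put $\tilde B=(P_Y-\Pi)B$. As $(P_Y-\Pi)A=0$, we have

$$(P_Y-\Pi)e_n=-\tilde By_n,\qquad\tilde By^*=0,\qquad B^*e_n=B^*\Pi e_n-\tilde B^*\tilde By_n.$$

All the vectors $B^*\Pi e_n$ are multiples of a single vector $b$.

Put $K=I-S\ge0$ and $\Theta=K+\tilde B^*\tilde B$. Then $Ky^*=\Theta y^*=0$. By (2.7), the numbers $\langle Kw_n,w_n\rangle$, $\|\tilde By_n\|^2$ and $\|w_n-y_n\|^2$ are summable. Hence $\sum\langle\Theta y_n,y_n\rangle<\infty$.

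For every $g\in H_2$,
$$\big|\langle Kw_n+\rho_n\tilde B^*\tilde By_n,g\rangle\big|\le\big(\langle Kw_n,w_n\rangle^{1/2}+\rho_n\|\tilde By_n\|\big)\|\Theta^{1/2}g\|.$$
By the Riesz representation theorem, (3.11) therefore takes the form $y_{n+1}-y_n=\Theta^{1/2}h_n+\mu_nb$ with $\sum\|h_n\|^2<\infty$. Apply Lemma 2.5 to $y_n-y^*$. □

Theorems 3.1 and 3.3 together give the following.

**Corollary 3.4** *Fix admissible parameters. Let the second block be a self-adjoint linear nonexpansive mapping $S$ with $\operatorname{Fix}(S)=\{0\}$ that is not semi-compact, such as $\operatorname{diag}(1-1/j)$ on $\ell^2$. Among the semi-compact first blocks and admissible couplings for which strong convergence can fail, the least value of $\dim H_1$ and the least value of $\operatorname{rank}B$ are both two.*

We next show that the last assertion of Theorem 3.1 needs its hypothesis on $\Omega_2$.

**Theorem 3.5** *Fix admissible parameters.*

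*(I) For every $N\ge1$ there is a nonexpansive mapping $S$ with the following properties. For every first block and every admissible coupling with $\operatorname{rank}B\le N$, the sequence $(y_n)$ converges strongly. For some planar first block, admissible coupling with $\operatorname{rank}B\le N+2$ and starting point, it does not.*

*(II) There is a nonexpansive mapping $S$ that is not semi-compact, has a compact fixed point set, and is such that $(y_n)$ converges strongly for every first block and every admissible coupling with $B$ of finite rank.*

*Proof* We work in $H_2=\mathbb R^N\times\ell^2$, with $N=0$ in part (II). Let $\omega_j$ be the unit vectors of the factor $\ell^2$. Both mappings have the form $S=\sum_{l\ge1}2^{-l}P_{C_l}$, where the $C_l$ are closed convex sets containing $0$. Then

$$\langle y-Sy,y\rangle\ge\sum_l2^{-l}\operatorname{dist}(y,C_l)^2, \tag{3.12}$$

so $\operatorname{Fix}(S)=\bigcap_lC_l$. In both cases each $P_{C_l}$, and hence $S$, will multiply every coordinate $\langle y,\omega_j\rangle$ by a number in $[0,1]$ depending on $y$ and $j$. Let $y^*$ be the weak limit of $(y_n)$.

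*Claim. Suppose that $B$ has finite rank and that, for some $j_0$,*

$$\pm\omega_j\in\mathbb R_+\big(\operatorname{Fix}(S)-y^*\big)+\ker B\quad\text{for all }j>j_0. \tag{3.13}$$

*Then $y_n\to y^*$.*

To prove this, put $a_n=\sum_{l<n}(1-\alpha_l)\rho_lB^*e_l$. For $y\in\operatorname{Fix}(S)$, monotonicity of $I-S$ gives
$$\langle w_l-Sw_l,y-y^*\rangle\le\langle w_l-Sw_l,w_l-y^*\rangle.$$
Summing (3.11) and using (2.7), we find that $\langle a_n,y-y^*\rangle$ is bounded above. Also $a_n\perp\ker B$. By (3.13), $\langle a_n,\omega_j\rangle$ is bounded in $n$ for each $j>j_0$.

The tails $(\langle a_n,\omega_j\rangle)_{j>j_0}$ lie in a fixed finite-dimensional subspace of $\ell^2$, so they are bounded in norm. The vectors $w_n-y_n=\rho_nB^*e_n$ are also bounded and lie in a finite-dimensional space. Expanding in bases, we obtain $\gamma\in\ell^2$ such that
$$|\langle a_n,\omega_j\rangle|+|\langle w_n-y_n,\omega_j\rangle|\le\gamma_j\quad\text{for all }n\text{ and all }j>j_0.$$

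Fix $j>j_0$ and let $\zeta_n=\langle y_n-a_n,\omega_j\rangle$. By (3.11), for some $\theta_n\in[0,1]$,
$$\zeta_{n+1}=\zeta_n-\theta_n\langle w_n,\omega_j\rangle=(1-\theta_n)\zeta_n-\theta_n\langle a_n+w_n-y_n,\omega_j\rangle.$$
Thus $|\zeta_n|\le\max\{|\zeta_1|,\gamma_j\}$, and $|\langle y_n,\omega_j\rangle|\le|\langle y_1,\omega_j\rangle|+2\gamma_j$. Weak convergence and dominated convergence now prove the claim.

*Proof of (I).* For $t\in\mathbb R^N$ put $h_0=0$ and $h_i(t)=\sqrt{t_i+h_{i-1}(t)}$ for $i=1,\dots,N$. Let $\Delta$ be the set on which all these radicands are nonnegative. By induction, $\Delta$ is closed and convex, and $h=h_1+\dots+h_N$ is continuous and concave on $\Delta$. It vanishes only at $0$. A second induction shows that if the first nonzero coordinate of $t$ is positive, then

$$st\in\Delta\ \text{ for small }s>0,\qquad h(st)/s\to\infty\ \text{ as }s\downarrow0. \tag{3.14}$$

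Take
$$C_l=\{(t,\xi):t\in\Delta,\ |\xi_l|\le h(t)\}.$$
The projection onto $C_l$ leaves $\xi_j$ unchanged for $j\ne l$, and truncates $\xi_l$ to a symmetric interval. So it acts on the coordinates as required.

Let $\operatorname{rank}B\le N$ and $y^*=(t^*,\xi^*)$. If $t^*\ne0$, then $|\xi_j^*|<h(t^*)$ for large $j$, and (3.13) holds. If $t^*=0$, then $y^*=0$, and there are two cases.

- If $\ker B\subset\{0\}\times\ell^2$, the two spaces coincide, because $\ker B$ has codimension at most $N$. So (3.13) holds.
- Otherwise $\ker B$ contains a vector $g=(t,\xi)$ for which the first nonzero coordinate of $t$ is positive. By (3.14), $g\pm\omega_j\in\mathbb R_+\operatorname{Fix}(S)$, and (3.13) holds again.

The claim gives strong convergence.

On the other hand, $\omega_j\in C_l$ for $l\ne j$, so $\|S\omega_j-\omega_j\|\le2^{-j}$. With $B_0(t,\xi)=t$ we have $\operatorname{Fix}(S)\cap\ker B_0=\{0\}$. Proposition 3.2 applies with $q=0$, $\delta=\frac12$ and $\tilde f_j=\omega_j$. It gives a counterexample with $H_3=\mathbb R^{N+2}$.

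*Proof of (II).* Let $C_l$ be the unit ball of the equivalent Hilbert norm
$$\|\xi\|_l^2=\sum_{j\le l}j^2\xi_j^2+\sum_{j>l}\xi_j^2.$$
By the Lagrange multiplier rule, $P_{C_l}$ acts on the coordinates as required. The set $\operatorname{Fix}(S)=\{\xi:\sum j^2\xi_j^2\le1\}$ is compact. Since $\omega_j\in C_l$ for $l<j$, we have $S\omega_j-\omega_j\to0$. So $S$ is not semi-compact.

If $\sum j^2\langle y^*,\omega_j\rangle^2<1$, then (3.13) holds and the claim applies. Suppose that the sum equals $1$. By Lemma 2.4 and (3.12), $\limsup_n\|y_n\|_l\le1$ for every $l$. Weak convergence then gives
$$\limsup_n\|y_n-y^*\|^2\le\limsup_n\|y_n-y^*\|_l^2\le1-\|y^*\|_l^2.$$
The right side tends to zero as $l\to\infty$. □

In part (I) we do not decide whether the least rank is $N+1$ or $N+2$.

## 4 Applications

Fix admissible parameters. Say that a second block *guarantees strong convergence* if it has property (2) of Theorem 3.1. We describe this property for the two classes of problems treated in [4, Section 4], taking $S=I$.

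### 4.1 The split equality mixed variational inequality problem

Let $\Phi:H_2\to H_2$ be monotone and Lipschitz, for example inverse strongly monotone. Put $G(v,w)=\langle\Phi v,w-v\rangle$. Then (1.2) is a mixed variational inequality, and $J_r^G=(I+r(\Phi+\partial\psi))^{-1}$.

**Theorem 4.1** *The block $(H_2,Q,G,\psi,I)$ guarantees strong convergence if and only if every bounded sequence with*
$$y_n-\operatorname{prox}_\psi(y_n-\Phi y_n)\to0$$
*has a strongly convergent subsequence. If this condition fails, there is a counterexample with a planar first block.*

*Proof* Write $J=J_1^G$ and $\tilde Jy=\operatorname{prox}_\psi(y-\Phi y)$, and let $\nu$ be a Lipschitz constant of $\Phi$. We have
$$Jy=\operatorname{prox}_\psi(y-\Phi Jy),\qquad\tilde Jy=J(y-\Phi y+\Phi\tilde Jy).$$
Hence $\|Jy-\tilde Jy\|\le\nu\min\{\|y-Jy\|,\|y-\tilde Jy\|\}$. The two residuals therefore agree up to a factor $1+\nu$, and Theorem 3.1 applies. □

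### 4.2 The split equality convex minimization problem

A function with a unique minimizer is *Tikhonov well-posed* if all its minimizing sequences converge strongly.

**Theorem 4.2** *Let $\psi$ attain its minimum on $Q$. The block $(H_2,Q,0,\psi,I)$ guarantees strong convergence if and only if every bounded minimizing sequence of $\psi$ has a strongly convergent subsequence. If the minimizer is unique, this is equivalent to Tikhonov well-posedness.*

*Proof* Let $q$ be a minimizer and let $v=\operatorname{prox}_\psi y$. Then
$$\tfrac12\|y-v\|^2\le\psi(y)-\psi(q),\qquad\psi(v)-\psi(q)\le\|y-v\|\|v-q\|.$$
The first inequality shows that minimizing sequences have vanishing residual. The second shows that every bounded sequence with vanishing residual is asymptotic to a bounded minimizing sequence. So the stated condition is semi-compactness of the block, and Theorem 3.1 applies.

Let $q$ be the only minimizer. Well-posedness clearly implies the condition. Conversely, suppose that a minimizing sequence $(p_n)$ satisfies $\|p_n-q\|\ge a>0$. By convexity, the points $q+a(p_n-q)/\|p_n-q\|$ form a bounded minimizing sequence. A strong cluster point would be a second minimizer, so the condition fails. □

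For constant parameters $\alpha,\rho,r$, with $F=G=0$ and $T,S$ the identity mappings, the sequence $(u_n,v_n)$ in (1.3) is the proximal gradient method with step $r$ for

$$\phi(x)+\psi(y)+\frac{(1-\alpha)\rho}{2r}\|Ax-By\|^2. \tag{4.1}$$

Here the quadratic term is treated explicitly. Since $y_n-v_n\to0$, Theorems 3.1 and 4.2 give the following.

**Corollary 4.3** *Let $\psi$ be any proper lower semicontinuous convex function on a Hilbert space that has a unique minimizer and is not Tikhonov well-posed. Let $\alpha\in(0,1)$ and $\rho,r>0$. Then there are a $C^\infty$ convex function $\phi$ on $\mathbb R^2$ and an admissible coupling with $H_3=\mathbb R^2$ such that, from some starting point, the proximal gradient method for (4.1) converges weakly but not strongly.*

This applies, for example, to $\psi(y)=\frac12\|Ky-Kq\|^2$ whenever $K$ is an injective compact operator on an infinite-dimensional Hilbert space.
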